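\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Id}{{\mathrm{Id}}}
\newcommand{\ii}{{\mathrm{i}}}
\newcommand{\HS}{{\mathrm{HS}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Two decompositions of the characteristic polynomial]
{Two decompositions of the characteristic polynomial of a Haar unitary matrix:\\ a time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}[c]{0.8\linewidth}
\footnotesize
{\sc Abstract.}
For $G$ Haar distributed on $U(N)$, Bourgade, Nikeghbali and Rouault split $\det(\Id-G)$ into independent factors in two ways. The partial products are the leading minors of $\Id-G$ and those of its CMV form, and the two sequences have the same law. We ask how they are related for one and the same $G$. At the orders $\lfloor Nt\rfloor$, $t<1$, they are asymptotically independent. On the logarithmic scale of the codimension, their normalized logarithms converge to a Brownian motion and its time reversal. This reversal holds for finite $N$, up to an error with a bounded exponential moment. The reason is that the two methods sum the series $\sum_k\tr G^k/k$ from opposite ends. More generally, each block Krylov minor retains one band of this series, and we compute the mean square error up to an additive constant.
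\end{minipage}
\end{center}
\vspace{0.4cm}

\begin{center}
\begin{minipage}[c]{0.8\linewidth}
\footnotesize
{\sc R\'esum\'e.}
Pour $G$ de loi de Haar sur $U(N)$, nous comparons les mineurs principaux dominants de $\Id-G$ \`a ceux de sa forme CMV. Aux ordres $\lfloor Nt\rfloor$, $t<1$, ils sont asymptotiquement ind\'ependants. \`A l'\'echelle logarithmique de la codimension, leurs logarithmes normalis\'es convergent vers un mouvement brownien et son retourn\'e. Plus g\'en\'eralement, chaque mineur de Krylov par blocs retient une bande de la s\'erie $\sum_k\tr G^k/k$, avec une erreur quadratique moyenne que nous calculons \`a une constante additive pr\`es.
\end{minipage}
\end{center}
\vspace{0.8cm}

Throughout, $G$ is Haar distributed on $U(N)$, $N\geq2$, and $(e_1,\dots,e_N)$ is the canonical basis. We write $\gamma_n$ for a coordinate of a uniform unit vector of $\CC^n$, $\oint$ for the mean over the unit circle, and $[z^k]$ for a Taylor coefficient. The constants $c,C>0$, and those implied by $O(\cdot)$, are absolute and may change from line to line.

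\section{Two decompositions of one determinant}

\subsection{The joint law.}
For a subspace $V$ with orthogonal projection $P_V$, let $G_V=P_VG|_V$ and
$$
\Lambda_V(z)=\log\det(\Id-zG_V),\qquad L(z)=\log\det(\Id-zG),\qquad |z|\leq1.
$$
These are sums of principal logarithms over the eigenvalues. We omit $z$ when $z=1$. Consider the block Krylov spaces
$$
K_{b,l}=\mathrm{span}\{G^ie_a:\ 1\leq a\leq b,\ 0\leq i<l\},
$$
which a.s. have dimension $\min(bl,N)$. Put $X_0=Y_0=0$ and
$$
X_j(z)=\Lambda_{K_{j,1}}(z),\qquad Y_j(z)=\Lambda_{K_{1,j}}(z),\qquad 1\leq j\leq N.
$$

These sequences are the two decompositions of \cite{BNR}. In the first one, which comes from \cite{BHNY}, each removal of a reflection replaces $\Id-G$ by a Schur complement. The product of the first $j$ factors is therefore the leading minor $e^{X_j}$. The second one uses the monic orthogonal polynomials $\Phi_j$ of the spectral measure of $(G,e_1)$. As $\Phi_j$ is the characteristic polynomial of $G_{K_{1,j}}$, the CMV minor $\Phi_j(1)$ of \cite[\S2.3]{BNR} is $e^{Y_j}$.

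Both $X$ and $Y$ go from $0$ to $L$, with independent steps distributed as $\log(1-\gamma_N),\dots,\log(1-\gamma_1)$. Our first result says that the beginning of each walk is, up to a bounded error, the end of the other.

\begin{thm}\label{thm:reversal}
For $1\leq m\leq N$, let $\Delta_m=X_{N-\lceil N/m\rceil}+Y_{N-m}-L$. Then
$$
\max_m\E\, e^{c|\Delta_m|}\leq C,\qquad \E\exp\Big(c\max_m|\Delta_m|\Big)\leq C\log N.
$$
\end{thm}

For instance, the first $N-\sqrt N$ factors of one decomposition and the last $\sqrt N$ factors of the other have the same product, up to a factor with tight logarithm. The logarithm of each product has variance $\frac12\log N+O(1)$.

Let $\mathbf B,\mathbf B'$ be independent complex Brownian motions with $\E|\mathbf B_t|^2=\E|\mathbf B'_t|^2=t$.

\begin{thm}\label{thm:limits}
As $N\to\infty$, the following hold in law for the Skorokhod topology.
\begin{enumerate}
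\item With $j(t)=N-\lceil N^{1-t}\rceil$,
$$
\frac1{\sqrt{\log N}}\big(X_{j(t)},Y_{j(t)}\big)_{0\leq t\leq1}\Rightarrow\big(\mathbf B_t,\ \mathbf B_1-\mathbf B_{1-t}\big)_{0\leq t\leq1}.
$$
\item For every $\theta\in(0,1)$,
$$
\big(X_{\lfloor Nt\rfloor},Y_{\lfloor Nt\rfloor}\big)_{0\leq t\leq\theta}\Rightarrow\big(\mathbf B_{-\log(1-t)},\ \mathbf B'_{-\log(1-t)}\big)_{0\leq t\leq\theta}.
$$
\end{enumerate}
\end{thm}

\begin{rem}
Each walk alone is well understood: see \cite{BHNY,BNR}, and \cite{NNR} for functional limits and large deviations of $Y$. In \cite{BNR2}, the second decomposition is identified with a product of reflections for the Hessenberg form of $G$. When the Verblunsky coefficients are taken in the opposite order, the Taylor coefficients of $\log\Phi_j^*$ are known to be martingales with Gaussian limits \cite{CN,Li}. We know of no earlier study of the pair $(X,Y)$.
\end{rem}

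\subsection{Extension: blocks of any size.}
For $I\subset(0,N]$, write $S_I=-\sum_{k\in I}\tr G^k/k$, the sum being over integers. The next Theorem says which part of $L$ a given minor contains.

\begin{thm}\label{thm:band}
Let $b,l\geq1$ be such that $m=N-bl\geq1$. Put $d=\min(b,m)$ and $I=(m/b,N/d]$. Then
$$
\E\big|\Lambda_{K_{b,l}}-S_I\big|^2=2\log^+\left(\frac db\,\min\Big(b,\log\frac N{m+b}\Big)\right)+O(1).
$$
\end{thm}

The law of $\Lambda_{K_{b,l}}$ depends only on $N$ and $m$ (Lemma \ref{lem:adapted}), and its variance is $\log(N/m)+O(1)$. The block size decides where the band lies. The error is bounded when $b$ or $l$ is bounded. Its largest value, $2\log\log N+O(1)$, is reached for example when $b$ and $m$ are of order $\sqrt N$.

The cases $l=1$ and $b=1$ give the next statement. Its last formula shows that the pairing of codimensions in Theorem \ref{thm:reversal} is the only possible one, up to a constant factor.

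\begin{cor}\label{cor:cov}
For $1\leq m,n\leq N$, the differences $X_{N-n}-S_{(0,N/n]}$ and $Y_{N-m}-S_{(m,N]}$ are $O(1)$ in $L^2$, and
\begin{align*}
\E\big[X_{N-n}\overline{Y_{N-m}}\big]&=\log^+\frac N{mn}+O(1),\\
\E|X_{N-n}+Y_{N-m}-L|^2&=\Big|\log\frac N{mn}\Big|+O(1).
\end{align*}
\end{cor}

\begin{rem}
Our results concern $U(N)$ only, but the permutations with random phases of \cite{BNR} give a useful picture, with cycle lengths in place of the powers $k$. A uniform permutation has on average $1/k$ cycles of length $k$. Revealing the images of $1,\dots,N-n$ uncovers on average $\frac1k\binom{N-n}k/\binom Nk$ of them. Following the cycles for $N-m\geq k$ steps, as in the Feller coupling \cite{ABT}, uncovers on average $1/(m+k)$ of them. So the first method finds the cycles shorter than about $N/n$, and the second finds those longer than about $m$.
\end{rem}

\section{Minors as martingales}

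We use two facts about traces \cite{DE}. First, $\E|\tr G^k|^2=\min(k,N)$. Second, the joint moments of the $\tr G^k/\sqrt k$ converge to those of independent standard complex Gaussian variables.

\subsection{Adapted bases.}
Call a random orthonormal basis $(x_j)$ \emph{adapted} if each $x_{j+1}$ is measurable with respect to $\mathcal F_j=\sigma(Gx_1,\dots,Gx_j)$. Put $V_j=\mathrm{span}(x_1,\dots,x_j)$. Every $K_{b,l}$ is such a space: take $x_a=e_a$ for $a\leq b$, and obtain $x_{j+b}$ by orthonormalizing $Gx_j$.

Given $\mathcal F_j$, the unitary map $G:V_j^\perp\to(GV_j)^\perp$ is Haar distributed. This follows by induction from the invariance of Haar measure, as in \cite[Theorem 1.1]{BNR}. The same principle is used for matrix-vector algorithms \cite{DEM}.

\begin{lem}\label{lem:adapted}
For an adapted basis, $\tr G_{V_j}^k=\E[\tr G^k\mid\mathcal F_j]$. Moreover, for fixed $|z|\leq1$ and $n=N-j\geq1$,
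\begin{equation}\label{eq:step}
\Lambda_{V_{j+1}}(z)-\Lambda_{V_j}(z)=\log(1-u_n(z)\xi_n),\qquad \xi_n=Gx_{j+1},
\end{equation}
where $u_n(z)$ is an $\mathcal F_j$-measurable linear form on $(GV_j)^\perp$. Its norm is at most $1$, with equality if $|z|=1$. Hence for $z=1$ the increments are independent and distributed as $\log(1-\gamma_n)$.
\end{lem}

\begin{proof}
Let $T=GP_{V_j}$. The conditional law of $G$ is invariant under $G\mapsto T+e^{\ii\phi}(G-T)$. Averaging $\tr G^k$ over $\phi$ gives the first claim.

Since $GP_{V_{j+1}}=T+\xi_nx_{j+1}^*$, the formula for a rank one perturbation of a determinant gives \eqref{eq:step} with $u_n(z)=zx_{j+1}^*(\Id-zT)^{-1}$. If $w\perp GV_j$ and $y=(\Id-zT)^{-1}w$, then $y=w+zGP_{V_j}y$ is an orthogonal sum. Thus
$$
|P_{V_j^\perp}y|^2=|w|^2-(1-|z|^2)|P_{V_j}y|^2 .
$$
So $w\mapsto P_{V_j^\perp}y$ is a contraction, and it is unitary if $|z|=1$. By induction, the inverses exist a.s. The branches of the logarithms agree by continuity along $[0,z]$.
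\end{proof}

\subsection{A matrix form of the result of Killip and Nenciu.}
For a $b\times b$ matrix $\alpha$ with $\|\alpha\|<1$, put $\rho=(\Id-\alpha^*\alpha)^{1/2}$ and $\rho'=(\Id-\alpha\alpha^*)^{1/2}$. For a contraction $A$, let
$$
\varphi_\alpha(A)=-\alpha^*+\rho A(\Id-\alpha A)^{-1}\rho'.
$$
If $y=(\Id-\alpha A)^{-1}\rho'w$, the unitary matrix $\left(\begin{smallmatrix}\alpha&\rho'\\ \rho&-\alpha^*\end{smallmatrix}\right)$ maps $(Ay,w)$ to $(y,\varphi_\alpha(A)w)$. Therefore
\begin{equation}\label{eq:defect}
\Id-\varphi_\alpha(A)^*\varphi_\alpha(A)=\rho'(\Id-A^*\alpha^*)^{-1}(\Id-A^*A)(\Id-\alpha A)^{-1}\rho'.
\end{equation}

The next Lemma combines the Szeg\H o recursion with the known law of the Verblunsky coefficients; see \cite{KN} for $b=1$ and \cite{DPS,GNR} for the matrix case. We prove it in the form we need. Fix $b$, and write $K_i=K_{b,i}$, $K_0=\{0\}$ and $n_i=N-ib$.

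\begin{lem}\label{lem:schur}
For each $i\geq0$ with $n_i\geq b$, there is a Haar matrix $U_i\in U(n_i)$, with upper left $b\times b$ corner $\alpha_i$, such that $\alpha_0,\dots,\alpha_{i-1},U_i$ are independent and, for $|z|<1$,
\begin{align}
\Lambda_{K_{i+1}}(z)-\Lambda_{K_i}(z)&=-\sum_{s\geq1}\frac1s\tr\big(\alpha_i\,z\Theta_i(z)\big)^s,\label{eq:block}\\
L(z)-\Lambda_{K_i}(z)&=\log\det\big(\Id-zU_i(\Theta_i(z)\oplus\Id)\big).\label{eq:rest}
\end{align}
Here $\Theta_0=\Id$, and $\Theta_{i+1}(z)=\varphi_{\alpha_i}(z\Theta_i(z))$ when $n_i\geq2b$.
\end{lem}

\begin{proof}
Let $F_i=K_{i+1}\ominus K_i$ and $F_i^\circ=K_{i+1}\ominus GK_i$. Suppose these spaces carry orthonormal bases determined by $G|_{K_i}$; for $i=0$ take $e_1,\dots,e_b$ in both. Choose such a basis of $K_{i+1}^\perp$ as well, and let $U_i$ be the matrix of
$$
G:F_i\oplus K_{i+1}^\perp\to F_i^\circ\oplus K_{i+1}^\perp.
$$
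It is Haar distributed and independent of $G|_{K_i}$, which determines $\alpha_0,\dots,\alpha_{i-1}$.

The operator $R=(\Id-zGP_{K_i})^{-1}$ preserves $K_{i+1}$ and is the identity on $K_{i+1}^\perp$. Define $\Theta_i$ as the matrix of $P_{F_i}R:F_i^\circ\to F_i$. Then \eqref{eq:block} and \eqref{eq:rest} follow from the identity $\det(\Id-AB)=\det(\Id-BA)$, since $GP_{K_{i+1}}=GP_{K_i}+GP_{F_i}$ and $G=GP_{K_i}+GP_{K_i^\perp}$.

If $n_i\geq2b$, then $\|\alpha_i\|<1$ a.s., and $P_{K_{i+1}^\perp}G$ maps $F_i$ onto $F_{i+1}$. Choose the basis of $F_{i+1}$ in which this map has matrix $\rho$. The columns of $\binom{\rho'}{-\alpha_i^*}$ are then an orthonormal basis of $F_{i+1}^\circ=(F_i^\circ\oplus F_{i+1})\ominus GF_i$. Now
$$
(\Id-zGP_{K_{i+1}})^{-1}=R+zRG(\Id_{F_i}-z\Theta_i\alpha_i)^{-1}P_{F_i}R .
$$
Apply this to those columns and project onto $F_{i+1}$. We get $\Theta_{i+1}=-\alpha_i^*+z\rho(\Id-z\Theta_i\alpha_i)^{-1}\Theta_i\rho'$, which is the stated recursion.
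\end{proof}

By \eqref{eq:defect}, $\Theta_i$ is analytic near the closed disk and unitary on the circle. Shrinking all the $\alpha$'s to $0$ shows that $\det\Theta_i$ has winding number $ib$. Also, $\varphi_\alpha$ preserves congruences modulo $z^k$, and each step multiplies by $z$. Hence, for $k\leq i$,
\begin{equation}\label{eq:local}
\Theta_i \bmod z^k\ \text{ is a function of }\alpha_{i-k},\dots,\alpha_{i-1},
\end{equation}
and this function depends neither on $i$ nor on the initial contraction $\Theta_0$.

\subsection{Two sum rules.}
Let $K=K_{b,l}$ with $m=N-bl\geq1$, and put
$$
\sigma_k=k^{-2}\,\E|\tr G_K^k|^2 .
$$
Replacing $G$ by $e^{\ii\phi}G$ does not change $K$. So traces of different powers, of $G$ or of $G_K$, are orthogonal. Lemma \ref{lem:adapted} gives
\begin{equation}\label{eq:proj}
\E\big[\tr G_K^k\,\overline{\tr G^k}\big]=k^2\sigma_k,\qquad \E|\tr G^k-\tr G_K^k|^2=\min(k,N)-k^2\sigma_k\geq0.
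\end{equation}
Thus $-\sum_k\tr G_K^k/k$ converges in $L^2$, and its sum is $\Lambda_K$ by Abel summation. For any $I\subset(0,N]$ we get
\begin{equation}\label{eq:error}
\E|\Lambda_K-S_I|^2=\sum_{k\notin I}\sigma_k+\sum_{k\in I}\Big(\frac1k-\sigma_k\Big),
\end{equation}
where every term is nonnegative.

\begin{prop}\label{prop:rules}
Let $\psi=\Gamma'/\Gamma$. Then
\begin{align}
\sum_k\sigma_k&=\sum_{n=m+1}^N\psi'(n)\in\Big[\log\frac Nm-1,\ \log\frac Nm\Big],\label{eq:rule0}\\
\sum_kk\sigma_k&=\sum_{i=1}^l\frac{ib}{N-ib}.\label{eq:rule1}
\end{align}
For $k<l$, the number $\sigma_k$ depends only on $k$, $b$ and $m$. For every integer $p\geq1$,
\begin{equation}\label{eq:low}
\sum_{k\leq p}\sigma_k\leq\log\Big(1+\frac{2pb}m\Big).
\end{equation}
\end{prop}

\begin{proof}
The variable $\log(1-\gamma_n)$ is centered. Subtracting the values of $\E|L|^2=\sum_k\min(k,N)/k^2$ in two consecutive dimensions shows that its variance is $\sum_{k\geq n}k^{-2}=\psi'(n)$. For $n\geq2$, this lies between $1/n$ and $\log\frac n{n-1}$. This proves \eqref{eq:rule0}.

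For \eqref{eq:rule1}, first let $\alpha$ be the $b\times b$ corner of a Haar matrix $U\in U(n)$, with $\mu=n-b\geq1$. Let $P$ be the projection onto the first $b$ coordinates. The trace $\tr\alpha^s=\tr(UP)^s$ is the alternating sum of the characters $\chi_\lambda(UP)$ over the hooks $\lambda$ of size $s$. These are orthogonal, and $\E|\chi_\lambda(UP)|^2=\chi_\lambda(P)/\chi_\lambda(\Id)$. The hook content formula gives
\begin{equation}\label{eq:hooks}
\E|\tr\alpha^s|^2=\sum_{x=\max(1,b-s+1)}^b\ \prod_{y=x}^{x+s-1}\frac y{y+\mu}.
\end{equation}
In terms of rising factorials, it follows that
$$
J_b:=\sum_{s\geq1}\frac{\E|\tr\alpha^s|^2}s=\sum_{1\leq x\leq b<y}\frac{(x)_\mu}{(y-x)(y)_\mu}.
$$
For fixed $\mu$, with $J_0=0$,
$$
J_b-J_{b-1}=\sum_{s\geq1}\frac{(b)_s}{s\,(b+\mu)_s}-\sum_{x=1}^{b-1}\frac{(x)_\mu}{(b-x)(b)_\mu}.
$$
The first sum is $-\E\log(1-\beta_{b,\mu})=\psi(b+\mu)-\psi(\mu)$, where $\beta_{b,\mu}$ is a beta variable. The second is the logarithmic derivative in $\mu$ of $[z^{b-1}](1-z)^{-\mu-1}$, that is $\psi(b+\mu)-\psi(\mu+1)$. Their difference is $1/\mu$, so $J_b=b/(n-b)$.

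Now use \eqref{eq:block}. Each $\alpha_i$ is independent of the past and has a rotation invariant law. So the coefficients of $z^k$ in terms with different $(i,s)$ are orthogonal. Let $A=z\Theta_i(z)$ and $f=\tr(\alpha_iA)^s$, so that $zf'=s\tr[(\alpha_iA)^sA^{-1}zA']$. For $|z|=1$, conditionally on the past, $\alpha_iA$ has the law of $\alpha_i$. By conjugation invariance, $\E[\alpha_i^s\,\overline{\tr\alpha_i^s}]=b^{-1}\E|\tr\alpha_i^s|^2\,\Id$. Hence
$$
\E\sum_kk\big|[z^k]f\big|^2=\E\oint zf'\bar f=\frac sb\,\E|\tr\alpha_i^s|^2\ \E\oint\tr(A^{-1}zA').
$$
The last integral is the winding number $(i+1)b$. Step $i$ thus contributes $(i+1)b/(n_i-b)$ to $\sum_kk\sigma_k$, which proves \eqref{eq:rule1}.

Finally let $k<l$. Subtract \eqref{eq:block} from \eqref{eq:rest} for $i=l-1$, and use \eqref{eq:local}. This shows that
\begin{equation}\label{eq:tail}
\tr G^k-\tr G_K^k\ \text{ is a fixed function of }\alpha_{l-1-k},\dots,\alpha_{l-2},U_{l-1}.
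\end{equation}
The joint law of these matrices depends only on $k,b,m$. By \eqref{eq:proj}, so does $\sigma_k$. In proving \eqref{eq:low} we may therefore assume $l\leq p+1$. Then $N\leq m+2pb$, and \eqref{eq:rule0} concludes.
\end{proof}

\section{Minors as sums of traces}

We prove Theorem \ref{thm:band}. Put $q=N/d$, $h=\log\frac N{m+b}$ and $\Sigma=\sum_{k>q}\sigma_k$. Both $\sum_{k\in I}1/k$ and $\sum_k\sigma_k$ equal $\log(N/m)+O(1)$. By \eqref{eq:low}, $\sum_{k\leq m/b}\sigma_k\leq\log3$. So \eqref{eq:error} gives $\E|\Lambda_K-S_I|^2=2\Sigma+O(1)$, and it remains to show that
\begin{equation}\label{eq:goal}
\Sigma=\log^+\min(d,dh/b)+O(1).
\end{equation}

\subsection{The upper bound.}
Since $\sigma_k\leq\min(k,N)/k^2$, we have $\Sigma\leq2+\log d$. By \eqref{eq:rule1},
$$
\sum_kk\sigma_k\leq\sum_{s=0}^{l-1}\frac N{m+sb}\leq q\Big(2+\frac{dh}b\Big)=:Q .
$$
Splitting the sum $\Sigma$ at $Q$ gives $\Sigma\leq\sum_{q<k\leq Q}1/k+1\leq2+\log(2+dh/b)$. These two estimates prove the upper bound in \eqref{eq:goal}.

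\subsection{The lower bound.}
Define $\widehat\Theta_i$ by the recursion of Lemma \ref{lem:schur}, started from $\widehat\Theta_0=0$. For $|z|=1$ and $i<l$, put
$$
g_i=\frac1b\tr\big(\Id-\widehat\Theta_i(z)^*\widehat\Theta_i(z)\big)\in[0,1],\qquad \eps_i=\frac b{n_i}\leq1,
$$
and for $i\leq l$ put $t_i=\sum_{s<i}\eps_s$. Since $\eps_s^2\leq\eps_s\eps_{s+1}=\eps_{s+1}-\eps_s$, we have $\sum_{s<i}\eps_s^2\leq\eps_i$ for $i<l$.

One can view $bg_i$ as the conductance of a disordered wire with $b$ channels and length $t_i$. The next Lemma is then one half of Ohm's law. Its proof adapts the moment method used for continuous wires \cite{MPK,BBR}.

\begin{lem}\label{lem:ohm}
For $|z|=1$ and $i<l$,
$$
\E g_i\geq\frac1{1+t_i}-\frac{2t_i}{b^2}-C\eps_i .
$$
\end{lem}

\begin{proof}
Consider a step with $i+1<l$, and write $\alpha=\alpha_i$, $n=n_i$, $\eps=\eps_i\leq1/2$. For unit vectors $x,y$, the variable $x^*\alpha y$ has the law of $\gamma_n$. A $1/4$-net of the sphere gives $\mathbb P(\|\alpha\|^2>4t)\leq9^{4b}e^{-(n-1)t}$. Hence $\E\|\alpha\|^4\leq C\eps^2$.

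Let $A=z\widehat\Theta_i(z)$ and $D=\Id-A^*A$. By \eqref{eq:defect},
$$
g_{i+1}=\frac1b\tr\big[D(\Id-\alpha A)^{-1}(\Id-\alpha\alpha^*)(\Id-A^*\alpha^*)^{-1}\big].
$$
Expand this in $\alpha$ and $\alpha^*$. The remainder after degree $s\leq3$ is $O(\|\alpha\|^{s+1})$. This also holds for $\|\alpha\|>1/2$, where all the terms are bounded.

Condition on the past. The terms of odd degree have mean zero. The linear term $\frac2b\re\tr(D\alpha A)$ has second moment $2\|AD\|_\HS^2/(b^2n)\leq2\eps g_i/b^2$. Since $\E[\alpha M\alpha^*]=n^{-1}(\tr M)\Id$ for fixed $M$, the quadratic term has mean $-\eps g_i^2$. So
\begin{align*}
\E[g_{i+1}-g_i\mid\text{past}]&=-\eps g_i^2+O(\eps^2),\\
\E[(g_{i+1}-g_i)^2\mid\text{past}]&\leq4\eps g_i/b^2+C\eps^2 .
\end{align*}

Let $a_i$ and $v_i$ be the mean and the variance of $g_i$, so that $a_0=1$ and $v_0=0$. We have $\mathrm{Cov}(g_i,g_i^2)=\E[(g_i-a_i)^2(g_i+a_i)]\geq a_iv_i$. Therefore
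$$
v_{i+1}-2/b^2\leq(1-2\eps a_i)(v_i-2/b^2)+C\eps^2,
$$
and by induction $v_i\leq2/b^2+C\eps_i$. It follows that $a_{i+1}\geq a_i-\eps a_i^2-2\eps/b^2-C\eps^2$. The numbers $\omega_i=1/(1+t_i)$ satisfy $\omega_{i+1}\leq\omega_i-\eps\omega_i^2+\eps^2$. Thus
$$
\omega_{i+1}-a_{i+1}\leq\big(1-\eps(\omega_i+a_i)\big)(\omega_i-a_i)+2\eps/b^2+C\eps^2 .
$$
The first factor lies in $[0,1]$, and a second induction concludes.
\end{proof}

Keep only the terms $s=1$ of the orthogonal decomposition \eqref{eq:block}. This gives
$$
\sigma_k\geq\sum_{i<l}\frac1{n_i}\,\E\big\|[z^{k-1}]\Theta_i\big\|_\HS^2 .
$$
By \eqref{eq:local}, $\Theta_i\equiv\widehat\Theta_i \bmod z^i$. Parseval's formula then yields
$$
\sum_{k\geq i}\big\|[z^k]\Theta_i\big\|_\HS^2=b-\sum_{k<i}\big\|[z^k]\widehat\Theta_i\big\|_\HS^2\geq b\oint g_i .
$$
The $\eps_i$ with $i<N/(2b)$ add up to at most $3$. Consequently
$$
\sum_{k>N/(2b)}\sigma_k\geq\sum_{i<l}\eps_i\oint\E g_i-3 .
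$$

Keep the indices with $t_i\leq b$, and apply Lemma \ref{lem:ohm}. Over these indices, $\sum\eps_it_i/b^2\leq2$ and $\sum\eps_i^2\leq2$, while $\sum\eps_i/(1+t_i)\geq\log(1+\min(b,t_l))$. Moreover $t_l=\sum_{s=1}^lb/(m+sb)\geq h$. The $\sigma_k$ with $N/(2b)<k\leq q$ add up to at most $1+\log(2b/d)$. Hence
$$
\Sigma\geq\log\big(1+\min(b,h)\big)-\log(b/d)-C.
$$
As $\Sigma\geq0$, this proves \eqref{eq:goal} and Theorem \ref{thm:band}. \qed

\subsection{Deducing Corollary \ref{cor:cov}.}
Write $X=X_{N-n}$, $Y=Y_{N-m}$, $S=S_{(0,N/n]}$ and $S'=S_{(m,N]}$. Theorem \ref{thm:band} with $b=1$ bounds $Y-S'$ in $L^2$, the case $m=N$ being trivial. With $l=1$, it bounds $X-S$ when $n<N/2$. When $n\geq N/2$, both $X$ and $S$ are bounded in $L^2$.

By \eqref{eq:proj} and \eqref{eq:error}, $|\E[(X-S)\overline{S'}]|\leq\E|X-S|^2$, and likewise $|\E[(Y-S')\overline S]|\leq\E|Y-S'|^2$. So
$$
\E[X\overline Y]=\E[S\overline{S'}]+O(1)=\sum_{m<k\leq N/n}\frac1k+O(1)=\log^+\frac N{mn}+O(1).
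$$
The last formula follows by expanding the square, using \eqref{eq:rule0}, $\E[X\overline L]=\E|X|^2$ and $\E[Y\overline L]=\E|Y|^2$. \qed

\section{Time reversal, independence}

\subsection{Proof of Theorem \ref{thm:reversal}.}
Let $m'=\lceil N/m\rceil$ and $r=1-1/m$. We compare the two walks at the point $r$, writing $\Delta_m=D_1-D_2+D_3-D_4$ with
\begin{align*}
D_1&=X_{N-m'}(1)-X_{N-m'}(r),& D_2&=L(r)-X_{N-m'}(r),\\
D_3&=Y_{N-m}(r),& D_4&=(L-Y_{N-m})(1)-(L-Y_{N-m})(r).
\end{align*}
By \eqref{eq:step}, each $D_i$ has the form
\begin{equation}\label{eq:D}
D=\sum_{n\in J}\big[\log(1-u_n(z)\xi_n)-\log(1-u_n(z')\xi_n)\big],\qquad z,z'\in\{0,r,1\},
\end{equation}
for one of the two adapted bases. The set $J$ is, in order, $\{n>m'\}$, $\{n\leq m'\}$, $\{n>m\}$ and $\{n\leq m\}$. Put $\delta_n=|u_n(z)-u_n(z')|^2\leq4$ and $\tau=\sum_{n\in J}\delta_n/n$.

\smallskip
\emph{Step 1: it suffices to bound an exponential moment of $\tau$.}
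Let $f(w)=w+\log(1-w)$ and $w=u_n(z)\xi_n$. Given the past, $w$ has the law of $a\gamma_n$ for some $a\in[0,1]$. So, conditionally, $\E f(w)=0$ and $\E e^{|f(w)|/2}\leq C$. Since $f(w)/w^2$ belongs to the Hardy space $H^4$, we also have $\E|f(w)|^4\leq C\E|\gamma_n|^8\leq Cn^{-4}$. For complex $|\lambda|\leq1/4$, the Cauchy--Schwarz inequality gives
$$
\E\big[e^{\re\lambda f(w)}\mid\text{past}\big]\leq1+Cn^{-2}.
$$
Thus the two sums of nonlinear terms in \eqref{eq:D} have a bounded exponential moment, whatever $J$ is.

The linear part of $D$ is $M=-\sum_{n\in J}(u_n(z)-u_n(z'))\xi_n$. From $\E|\gamma_n|^{2k}\leq k!/n^k$ we get $\E e^{\re\lambda\gamma_n}\leq e^{|\lambda|^2/(4n)}$ for all complex $\lambda$. Hence $\E e^{2\re\lambda M-|\lambda|^2\tau}\leq1$, and so $\E e^{\re\lambda M}\leq(\E e^{|\lambda|^2\tau})^{1/2}$. H\"older's inequality completes this step.

\smallskip
\emph{Step 2: the terms $D_1,D_2,D_3$.}
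In each summand of \eqref{eq:D}, the linear and nonlinear parts are orthogonal. So the sum of $\E\delta_n/n$ over any set of indices is at most the second moment of the corresponding part of $D$. We claim that, for $1\leq\nu\leq N$,
\begin{align}
\E|X_{N-\nu}(1)-X_{N-\nu}(r)|^2&\leq m'/\nu,\label{eq:D1}\\
\E|L(r)-X_{N-\nu}(r)|^2&\leq4\nu/m',\label{eq:D2}\\
\E|Y_{N-\nu}(r)|^2&\leq2m/\nu.\label{eq:D3}
\end{align}
Let $\sigma_k$ be the weights of the minor in question, with $\sigma_k=0$ if $\nu=N$. The left side of \eqref{eq:D1} is $\sum\sigma_k(1-r^k)^2\leq m^{-1}\sum k\sigma_k$, and \eqref{eq:rule1} applies.

The left side of \eqref{eq:D2} is $\sum r^{2k}(\min(k,N)/k^2-\sigma_k)$. Each bracket is at most $2\nu/N$. This is trivial if $2k\nu\geq N$. Otherwise \eqref{eq:hooks} writes $k^2\sigma_k$ as a sum of $k$ products, each at least $(1-2\nu/N)^k$. The total is thus at most $2\nu m/N\leq4\nu/m'$.

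The left side of \eqref{eq:D3} is $\sum\sigma_kr^{2k}$. Sum by parts, and use $\sum_{k\leq p}\sigma_k\leq2p/\nu$ from \eqref{eq:low}.

\smallskip
\emph{Step 3: the term $D_4$.}
Here $b=1$, and the proof of Lemma \ref{lem:schur} identifies $u_n(z)$ with the scalar $z\Theta_{N-n}(z)$. Let $y_n=1-|u_n(r)|^2$ and $\eta=1-r^2\leq2/m$. Invariance under $G\mapsto e^{\ii\phi}G$, Parseval's formula and $(1-r^k)^2\leq1-r^{2k}$ give $\E\delta_n\leq\E y_n$. By \eqref{eq:defect}, with $\alpha=\alpha_{N-n}$,
$$
y_N=\eta,\qquad y_{n-1}\leq\eta+W_ny_n,\qquad W_n=\frac{1-|\alpha|^2}{|1-\alpha u_n(r)|^2}.
$$
For $|a|<1$ we have $\oint|1-az|^{-2}=(1-|a|^2)^{-1}$. Comparing coefficients, we also have
$$
\oint|1-az|^{-1}=\sum_{k\geq0}\Big(\frac{(1/2)_k}{k!}\Big)^2|a|^{2k}\leq(1-|a|^2)^{-1/4}.
$$
So, given the past, $\E W_n\leq1$ and $\E\sqrt{W_n}\leq\E(1-|\alpha|^2)^{1/4}\leq(1-1/n)^{1/4}$. Iterate the recursion from $2n$ down to $n$, with the convention $y_s=0$ for $s>N$. This gives
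$$
\E\sqrt{y_n}\leq2^{-1/4}\,\E\sqrt{y_{2n}}+\sqrt{n\eta}.
$$
Apply this bound to $n,2n,4n,\dots$ until the index is at least $m$, and then use $y\leq1$. For $n\leq m$ we obtain
\begin{equation}\label{eq:D4}
\E\delta_n\leq\E\sqrt{y_n}\leq C(n/m)^{1/4}.
\end{equation}

\smallskip
\emph{Step 4: conclusion.}
Let $n_*\in\{m,m'\}$ be the threshold defining $J$. Cut $J$ into the blocks $(2^an_*,2^{a+1}n_*]$, or into the blocks $(2^{-a-1}n_*,2^{-a}n_*]$, $a\geq0$. Write $\tau=\sum_a\tau_a$ accordingly. Then $\tau_a\leq8$, and \eqref{eq:D1}--\eqref{eq:D4} give $\E\tau_a\leq C2^{-a/4}$. Therefore, for all $p\geq1$,
$$
\|\tau\|_{L^p}\leq C\sum_{a\geq0}2^{-a/(4p)}\leq Cp .
$$
So $\E e^{c\tau}\leq C$, and Step 1 gives $\E e^{c|\Delta_m|}\leq C$.

When $m$ runs over $[2^a,2^{a+1})$, both $m$ and $m'$ vary by a factor at most $2$. Over such a range of indices $\tau\leq C$ deterministically. Apply Step 1 with $(z,z')=(1,0)$, together with Doob's inequality. It shows that the oscillation of $\Delta_m$ over this range has a bounded exponential moment. Summing over the $O(\log N)$ ranges proves the second estimate. \qed

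\subsection{Proof of Theorem \ref{thm:limits}.}
The variable $\zeta_n=\log(1-\gamma_n)$ satisfies $\E\zeta_n=\E\zeta_n^2=0$ and $\E|\zeta_n|^2=1/n+O(n^{-2})$. Since $w^{-1}\log(1-w)\in H^4$, also $\E|\zeta_n|^4\leq Cn^{-2}$. The invariance principle under Lyapunov's condition gives the convergence of each coordinate, on both scales.

For (1), take $m=\lceil N^{1-t}\rceil$. Then $N-\lceil N/m\rceil=j(1-t')$ for some $t'$ with $|t-t'|\leq\log2/\log N$. Also $L-X_{j(1)}$ has the law of $\zeta_1$. By Theorem \ref{thm:reversal} and the continuity of $\mathbf B$,
$$
\sup_t\big|Y_{j(t)}+X_{j(1-t)}-X_{j(1)}\big|=o(\sqrt{\log N})
$$
in probability. This proves (1).

For (2), we must prove asymptotic independence at finitely many indices $j=\lfloor Nt\rfloor$, $0<t\leq\theta$. Let $(E_j)$ be a uniform random flag independent of $G$, and let $V_j=\CC e_1+E_{j-1}$. The flag $(V_j)$ is distributed as the image of the coordinate flag by a Haar element of the stabilizer of $e_1$. Conjugating $G$ by such an element does not change $Y$. So $((\Lambda_{V_j})_j,Y)$ has the law of $(X,Y)$.

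By Lemma \ref{lem:adapted}, $\Lambda_{V_j}-\Lambda_{E_{j-1}}\to0$ in $L^2$. By \eqref{eq:rule1}, the terms $k>k_0$ of the series of $\Lambda_{E_{j-1}}$ have total variance at most $\theta/((1-\theta)k_0)$. It therefore suffices to show, for fixed $k_0$, that the vector
$$
\Xi_N=\big(\tr(GP_{E_{j-1}})^k\big)_{j,\ k\leq k_0}
$$
is asymptotically independent of the chosen $Y_j$'s.

A real function on $U(N)$ that is $a$-Lipschitz for $\|\cdot\|_\HS$ exceeds its mean by $x$ with probability at most $e^{-cNx^2/a^2}$ \cite{MM}. The entries of $\Xi_N$ are centered and $k_0\sqrt N$-Lipschitz in $G$, so they are uniformly sub-Gaussian. By the method of moments, it is enough to prove that
\begin{equation}\label{eq:indep}
\mathrm{Cov}\big(F(\Xi_N),H_N\big)\to0
\end{equation}
for every polynomial $F$ in the entries and their conjugates, and all functions $H_N$ of $(Y_j)_{j\leq\theta N}$ bounded by $1$.

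The function $\E[F(\Xi_N)\mid G]$ is a conjugation invariant polynomial in the entries of $G$ and $G^*$, of degree at most some fixed $k_1$. Such invariants are generated by traces of words. So it is a polynomial $F_N$ of degree at most $k_1$ in the $\tr G^k$, $k\leq k_1$, and their conjugates. It is bounded in $L^2$, and the Gram matrix of the monomials converges to its nonsingular Gaussian counterpart. Hence the coefficients of $F_N$ are bounded for large $N$.

Take $K=K_{1,l}$ with $l=\lfloor\theta N\rfloor+k_1+1$, and let $k\leq k_1$. By \eqref{eq:low}, $\tr G_K^k\to0$ in $L^2$. Being a conditional expectation of $\tr G^k$, it is bounded in every $L^p$, $p<\infty$, so it tends to $0$ in each of them. We may thus replace $\tr G^k$ by $\tr G^k-\tr G_K^k$ in $F_N$. By \eqref{eq:tail}, these differences are jointly independent of $\alpha_0,\dots,\alpha_{\lfloor\theta N\rfloor-1}$, which determine $H_N$. This proves \eqref{eq:indep}. \qed

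\begin{thebibliography}{99}

\bibitem{ABT} R. Arratia, A. D. Barbour, S. Tavar\'e, \emph{Logarithmic combinatorial structures: a probabilistic approach}, European Mathematical Society, 2003.

\bibitem{BBR} S. Bachmann, M. Butz, W. De Roeck, Disordered quantum wires: microscopic origins of the DMPK theory and Ohm's law, arXiv:1204.0823.

\bibitem{BHNY} P. Bourgade, C. Hughes, A. Nikeghbali, M. Yor, The characteristic polynomial of a random unitary matrix: a probabilistic approach, \emph{Duke Math. J.} 145 (2008).

\bibitem{BNR} P. Bourgade, A. Nikeghbali, A. Rouault, The characteristic polynomial on compact groups with Haar measure: some equalities in law, \emph{C. R. Math. Acad. Sci. Paris} 345 (2007).

\bibitem{BNR2} P. Bourgade, A. Nikeghbali, A. Rouault, Circular Jacobi ensembles and deformed Verblunsky coefficients, \emph{Int. Math. Res. Not.} (2009).

\bibitem{CN} R. Chhaibi, J. Najnudel, On the circle, $GMC^\gamma=\varprojlim C\beta E_n$ for $\gamma=\sqrt{2/\beta}$ ($\gamma\leq1$), arXiv:1904.00578.

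\bibitem{DPS} D. Damanik, A. Pushnitski, B. Simon, The analytic theory of matrix orthogonal polynomials, \emph{Surv. Approx. Theory} 4 (2008).

\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

\bibitem{DE} P. Diaconis, S. N. Evans, Linear functionals of eigenvalues of random matrices, \emph{Trans. Amer. Math. Soc.} 353 (2001).

\bibitem{GNR} F. Gamboa, J. Nagel, A. Rouault, Sum rules and large deviations for spectral measures on the unit circle, arXiv:1604.06934.

\bibitem{KN} R. Killip, I. Nenciu, Matrix models for circular ensembles, \emph{Int. Math. Res. Not.} (2004), no. 50, 2665--2701.

\bibitem{Li} Y. Li, Gaussian limits for traces of circular beta-ensembles, arXiv:2610.01803.

\bibitem{MM} E. Meckes, M. Meckes, Spectral measures of powers of random matrices, \emph{Electron. Commun. Probab.} 18 (2013).

\bibitem{MPK} P. A. Mello, P. Pereyra, N. Kumar, Macroscopic approach to multichannel disordered conductors, \emph{Ann. Physics} 181 (1988), 290--317.

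\bibitem{NNR} J. Najnudel, A. Nikeghbali, A. Rouault, Limit theorems for orthogonal polynomials related to circular ensembles, \emph{J. Theoret. Probab.} 29 (2016).

\end{thebibliography}

\end{document}
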